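\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym,times}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\wt}{{\rm wt}}
\newcommand{\inv}{{\rm inv}}
\begin{document}
\begin{center}
\textbf{{\Large Constant-weight codes for a non-symmetric ternary channel}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We partition the words of length $n$ and Hamming weight $w\geq1$ over $\{-1,0,1\}$ into at most $2n-w+1$ codes with minimum $d_1$-distance at least four, using a checksum based on inversions. For $w<n$, the largest of these codes is within a factor two of optimal, and it is asymptotically optimal if $w=o(n)$ or $n-w=o(n)$. For fixed $z\geq t\geq1$, we also determine the asymptotic size of optimal codes with weight $n-z$ and distance $2t+2$. It equals Tolhuizen's Gilbert-Varshamov bound times the Delannoy number $D(z,t)$.
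\end{abstract}

\section{Introduction}
In \cite{BGR}, Bitouz\'e, Graell i Amat and Rosnes studied a ternary channel on which the two outer symbols are never confused with each other. Tolhuizen \cite{Tol} bounded the size of codes for the associated $d_1$-distance. The strongest of the asymptotic lower bounds compared in \cite{Tol} comes from a Gilbert-Varshamov (GV) bound for constant-weight codes \cite[Thm.~3]{Tol}.

Here we ask by how much that constant-weight bound can be improved when the distance is fixed. We need some notation to state the answers.

Let $Q=\{-1,0,1\}$ and $d_1({\bf x},{\bf y})=\sum_i|x_i-y_i|$. ``Distance'' always refers to $d_1$. We write $\wt({\bf x})$ for the Hamming weight of ${\bf x}$, and $Q^n_w$ for the set of the ${n\choose w}2^w$ words of length $n$ and weight $w$. Let
\[ T(n,d,w)=\max\{|C| \mid C\subseteq Q^n_w,\ d_1({\bf x},{\bf y})\geq d \mbox{ for all distinct } {\bf x},{\bf y}\in C\}. \]
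Distances within $Q^n_w$ are even, so we take $d=2t+2$. The bound from \cite{Tol} reads
\begin{equation}\label{eq:gv}
T(n,2t+2,w)\geq G(n,2t+2,w):=\frac{|Q^n_w|}{\sum_{i=0}^{t}\sum_{j=0}^{i}{w\choose j}{w-j\choose i-j}{n-w\choose j}2^j}.
\end{equation}

Our first result (Theorem~\ref{th:four}) is that, for $1\leq w\leq n-1$,
\[ \frac{|Q^n_w|}{2n-w+1}\leq T(n,4,w)\leq\frac{|Q^n_w|}{\max\{w+1,\,2(n-w+1)\}}. \]
The general constructions known to us, those of Graham and Sloane \cite{GS} and of Svanstr\"om \cite{Sv1}, give a denominator of about $2n$. The new lower bound gains a constant factor over them whenever $w$ is linear in $n$. The factor tends to two, which is best possible, if $n-w=o(n)$. The construction also yields codes of size $(\frac34-o(1))3^n/n$ that correct one error of the form $\pm1\to0$ (Theorem~\ref{th:down}).

Our second main result (Theorem~\ref{th:fixed}) concerns all fixed $z\geq t\geq1$. It states that
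\[ T(n,2t+2,n-z)\sim\frac{t!}{n^t}\,|Q^n_{n-z}| \qquad (n\to\infty). \]
In this range, (\ref{eq:gv}) can therefore be improved by the factor $\sum_j{z\choose j}{t\choose j}2^j$, and asymptotically by no more.

The closest earlier work deals with a single zero or with fixed weight. Words of weight $n-1$ are the edges of the $n$-cube. Faudree, Gy\'arf\'as, Lesniak and Schelp \cite{FGLS} showed that, for $n=4$ and $n>5$, these edges can be coloured with $n$ colours so that every square receives four colours. This gives $T(n,4,n-1)=2^{n-1}$ for those $n$. Perfect and diameter perfect codes of weight $n-1$ for the Hamming distance appear in \cite{Sv2,LT,Kr}. For fixed weight, hypergraph matchings give asymptotically optimal binary codes \cite{Rodl} and, for odd Hamming distances, $q$-ary codes \cite{LS}. We use hypergraph matchings at the opposite end of the weight range.

\section{Bounds from packings and from binary codes}\label{sec:prelim}
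We say that ${\bf u}$ {\em extends} ${\bf x}$ if $u_i=x_i$ whenever $x_i\neq0$. Comparing coordinates, we see that
\begin{equation}\label{eq:ext}
d_1({\bf u},{\bf x})\geq\wt({\bf u})-\wt({\bf x}),\quad\mbox{with equality if and only if ${\bf u}$ extends ${\bf x}$.}
\end{equation}
The usual argument for the Johnson bound gives the following.
\begin{prop}\label{prop:johnson}
We have that
\begin{align}
T(n,2t+2,w)&\leq |Q^n_w|\Big/{w+t\choose t} &&\mbox{if } t\leq n-w, \label{eq:J1}\\
T(n,2t+2,w)&\leq |Q^n_w|\Big/\left(2^t{n-w+t\choose t}\right) &&\mbox{if } t\leq w. \label{eq:J2}
\end{align}
\end{prop}
{\bf Proof.}
Each ${\bf u}\in Q^n_{w+t}$ extends a set of ${w+t\choose t}$ words of $Q^n_w$. These words have pairwise distance at most $2t$, so at most one of them is a codeword. Every word of $Q^n_w$ lies in the same positive number of such sets, and averaging gives (\ref{eq:J1}). For (\ref{eq:J2}), use instead the $2^t{n-w+t\choose t}$ extensions of weight $w$ of each word of $Q^n_{w-t}$. $\;\;\Box$

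\medskip
Let $A(N,d,w)$ be the largest size of a binary code with length $N$, weight $w$ and Hamming distance at least $d$. The map $-1\mapsto01$, $0\mapsto00$, $1\mapsto10$ from \cite[Prop.~2]{Tol} preserves weights and turns $d_1$ into the Hamming distance. Averaging a binary code over all permutations of its $2n$ coordinates, we obtain
\begin{equation}\label{eq:average}
T(n,d,w)\geq |Q^n_w|\cdot A(2n,d,w)\Big/{2n\choose w}.
\end{equation}
With the codes from \cite{GS}, this gives $T(n,4,w)\geq|Q^n_w|/(2n)$. Those codes are the level sets of an additive checksum. No partition of this kind can use a smaller group.

\begin{prop}\label{prop:additive}
Let $1\leq w\leq n-1$, let $\Gamma$ be an abelian group, and let $g({\bf x})=\sum_ig_i(x_i)$ with $g_i:Q\to\Gamma$. If $g$ separates all pairs of words of $Q^n_w$ at distance two, then $|\Gamma|\geq2n$.
\end{prop}
{\bf Proof.}
For $i\neq j$, some word of weight $w-1$ vanishes in positions $i$ and $j$. Its extensions of weight $w$ have pairwise distance two, so the four elements $g_i(\pm1)-g_i(0)$ and $g_j(\pm1)-g_j(0)$ are distinct. Hence all $2n$ elements $g_i(\pm1)-g_i(0)$ are distinct. $\;\;\Box$

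\section{A construction based on inversions}
Let $n_+({\bf x})$ and $n_-({\bf x})$ be the numbers of entries of ${\bf x}$ equal to $1$ and $-1$, respectively. We define
\begin{align*}
\inv({\bf x})&=|\{(i,j)\mid i<j,\ x_i>x_j\}|,\\
f({\bf x})&=\inv({\bf x})+{n_+({\bf x})+1\choose2}+(n+1)\,n_-({\bf x}).
\end{align*}
For binary words, the number of inversions agrees with the Varshamov-Tenengolts checksum \cite{VT}, up to sign and a function of the weight. For ternary words it is not additive. It locates a change $0\to1$ by its rank among the entries different from $-1$, and a change $0\to-1$ by its rank among the entries different from $1$. Fewer than $2n$ values then suffice.

\begin{prop}\label{prop:key}
Let ${\bf y}\in Q^n$. As ${\bf x}$ runs through the extensions of ${\bf y}$ of weight $\wt({\bf y})+1$, the integers $f({\bf x})-f({\bf y})$ are distinct and lie in $\{1,\ldots,2n-\wt({\bf y})\}$.
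\end{prop}
{\bf Proof.}
Let ${\bf x}$ differ from ${\bf y}$ in position $i$, so that $y_i=0$. We write $n_\pm=n_\pm({\bf y})$.

If $x_i=1$, then
\[ \inv({\bf x})-\inv({\bf y})=|\{j>i\mid y_j=0\}|-|\{j<i\mid y_j=1\}|, \]
and the binomial term of $f$ increases by $n_++1$. Therefore
\begin{equation}\label{eq:plus}
f({\bf x})-f({\bf y})=|\{j\geq i\mid y_j\neq-1\}|.
\end{equation}
If $x_i=-1$, then
\[ \inv({\bf x})-\inv({\bf y})=|\{j<i\mid y_j=0\}|-|\{j>i\mid y_j=-1\}|, \]
and the last term of $f$ increases by $n+1$. Therefore
\begin{equation}\label{eq:minus}
f({\bf x})-f({\bf y})=n-n_-+|\{j\leq i\mid y_j\neq1\}|.
\end{equation}
Now let $i$ run through the zero positions of ${\bf y}$ from left to right. The values (\ref{eq:plus}) strictly decrease and lie between $1$ and $n-n_-$. The values (\ref{eq:minus}) strictly increase and lie between $n-n_-+1$ and $2n-n_--n_+=2n-\wt({\bf y})$. $\;\;\Box$

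\begin{theo}\label{th:four}
For $1\leq w\leq n$ and every integer $a$, the code
\[ C_a=\{{\bf x}\in Q^n_w\mid f({\bf x})\equiv a\pmod{2n-w+1}\} \]
has minimum distance at least four. Consequently, for $1\leq w\leq n-1$,
\begin{equation}\label{eq:four}
\frac{|Q^n_w|}{2n-w+1}\leq T(n,4,w)\leq\frac{|Q^n_w|}{\max\{w+1,\,2(n-w+1)\}}.
\end{equation}
\end{theo}
{\bf Proof.}
Let ${\bf x},{\bf x}'\in Q^n_w$ have distance two. Either they have opposite signs in one position, or there are positions $i,j$ with $x_i=x'_j=0$ and $x'_i,x_j\neq0$. In both cases they agree elsewhere, so they extend a common word ${\bf y}$ of weight $w-1$.

By Proposition~\ref{prop:key}, $f({\bf x})-f({\bf y})$ and $f({\bf x}')-f({\bf y})$ are distinct elements of $\{1,\ldots,2n-w+1\}$. Hence ${\bf x}$ and ${\bf x}'$ lie in different classes $C_a$. The largest class gives the lower bound in (\ref{eq:four}), and Proposition~\ref{prop:johnson} gives the upper bound. $\;\;\Box$

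\begin{cor}\label{cor:four}
Let $1\leq w\leq n-1$. The two bounds in (\ref{eq:four}) differ by a factor less than two. Moreover, as $n\to\infty$,
\[ T(n,4,w)\sim\begin{cases}|Q^n_w|/n&\mbox{if } n-w=o(n),\\ |Q^n_w|/(2n)&\mbox{if } w=o(n).\end{cases} \]
\end{cor}
{\bf Proof.}
The first claim holds because $2n-w+1=(w+1)+2(n-w+1)-2$. The second is immediate from (\ref{eq:four}). $\;\;\Box$

\medskip
The binary Johnson bound states that $A(2n,4,w)\leq{2n\choose w}/(2n-w+1)$. So the lower bound in (\ref{eq:four}) is exactly what (\ref{eq:average}) would give if a Steiner system $S(w-1,w,2n)$ existed. No binary code inserted in (\ref{eq:average}) can improve on it.

\section{Codes for errors towards zero}
Ben-Hur and Cassuto \cite{BC} consider the channel with separate parameters for the transitions into and out of the symbol $0$. Suppose that only transitions into $0$ occur. Let $B({\bf x})$ consist of ${\bf x}$ and the words obtained from it by replacing one non-zero entry by $0$. We denote by $T^{\downarrow}(n)$ the largest size of a code $C\subseteq Q^n$ for which the sets $B({\bf x})$, ${\bf x}\in C$, are disjoint.

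A Varshamov-Tenengolts code for the support, combined with a parity check on the signs in the manner of \cite{BGR}, gives about $\frac12\cdot3^n/n$ codewords. The checksum $f$ gives half as many again.

\begin{theo}\label{th:down}
As $n\to\infty$, we have that
\[ \left(\frac34-o(1)\right)\frac{3^n}{n}\leq T^{\downarrow}(n)\leq\left(\frac32+o(1)\right)\frac{3^n}{n}. \]
\end{theo}
{\bf Proof.}
Let $w_0=\lceil2n/3-n^{2/3}\rceil$ and $M=2n-w_0+2$. By Hoeffding's inequality, only $o(3^n/n)$ words have weight less than $w_0$.

Consider the words ${\bf x}$ with $\wt({\bf x})\geq w_0$ and $f({\bf x})\equiv a\pmod M$. If ${\bf y}\in B({\bf x})$, then $\wt({\bf y})\geq w_0-1$. By Proposition~\ref{prop:key}, either ${\bf x}={\bf y}$, or $f({\bf x})-f({\bf y})$ lies in $\{1,\ldots,M-1\}$ and determines ${\bf x}$ from ${\bf y}$. So ${\bf y}$ and $a$ determine ${\bf x}$. The best choice of $a$ gives at least $(1-o(1))3^n/M$ words, and $M\sim4n/3$.

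For the upper bound, note that $|B({\bf x})|>w_0$ if $\wt({\bf x})\geq w_0$. Hence a code has at most $3^n/w_0+o(3^n/n)$ words. $\;\;\Box$

\section{Codes with a fixed number of zeros}
For larger distances, there is a lower bound in the style of \cite{GS}. Bose and Chowla \cite{BoCh} provide elements $b_1,\ldots,b_n$ of a cyclic group of order $(1+o(1))n^t$ whose $t$-fold sums are distinct. We split $Q^n_w$ according to $\sum_ix_ib_i$ and $n_+({\bf x})\bmod(t+1)$.

If two words of one class have distance at most $2t$, they have the same value of $n_+$. The positive and negative parts of their difference then have equal size, at most $t$, so the words coincide. For fixed $t$, this shows that
\begin{equation}\label{eq:bc}
T(n,2t+2,w)\geq(1-o(1))\,\frac{|Q^n_w|}{(t+1)\,n^t}.
\end{equation}
When the number of zeros is fixed and at least $t$, the true value is $(t+1)!$ times larger. The following theorem is proved in Appendix~A.

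\begin{theo}\label{th:fixed}
Let $z\geq t\geq1$ be fixed. As $n\to\infty$, the bound (\ref{eq:J1}) is asymptotically attained for $w=n-z$; that is,
\[ T(n,2t+2,n-z)\sim\frac{t!}{n^t}\,|Q^n_{n-z}|\sim\frac{t!}{z!}\,2^{n-z}\,n^{z-t}. \]
\end{theo}

Geometrically, $Q^n_{n-z}$ is the set of $z$-dimensional faces of the $n$-cube, and (\ref{eq:J1}) says that no two codewords share a face of dimension $z-t$. For $z=t$, the theorem states that almost all vertices of the cube can be partitioned into $t$-dimensional faces whose centres have pairwise distance at least $2t+2$.

A packing of faces is not enough, since faces can be close without sharing a face of dimension $z-t$. Each word has of the order of $n^t$ close words of either kind, so the second kind cannot be removed by expurgation. We exclude them with a theorem of Delcourt and Postle \cite{DP} on matchings that avoid prescribed pairs of edges.

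\section{Comparison with the Gilbert-Varshamov bound}
Let $D(z,t)=\sum_j{z\choose j}{t\choose j}2^j$ denote the Delannoy numbers.

\begin{cor}\label{cor:gv}
As $n\to\infty$, we have that
\[ \frac{T(n,2t+2,n-z)}{G(n,2t+2,n-z)}\sim D(z,t) \]
if $z\geq t\geq1$ are fixed, and also if $t=1$ and $1\leq z=o(n)$.
\end{cor}
{\bf Proof.}
For fixed $z$ and $t$, the terms with $i=t$ dominate the denominator in (\ref{eq:gv}). It is thus asymptotic to
\[ \sum_{j=0}^t\frac{n^j}{j!}\,\frac{n^{t-j}}{(t-j)!}{z\choose j}2^j=D(z,t)\,\frac{n^t}{t!}, \]
and Theorem~\ref{th:fixed} applies. For $t=1$, the denominator equals $1+(n-z)(2z+1)$, while $D(z,1)=2z+1$. Now Corollary~\ref{cor:four} applies. $\;\;\Box$

\medskip
For fixed weight $w>t$, the corresponding limit is ${w\choose t}$. This follows from (\ref{eq:J2}), (\ref{eq:average}) and R\"odl's theorem \cite{Rodl}.

For $d=4$ and $w\sim\omega n$ with $0<\omega<1$, the GV bound is of order $|Q^n_w|/n^2$. The table lists the constant $c$ for which each of the other bounds is asymptotic to $|Q^n_w|/(cn)$. The last column refers to $1\leq n-w=o(n)$.
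\begin{center}
\begin{tabular}{l|cccc}
$\omega$ & $1/3$ & $2/3$ & $5/6$ & $1$\\ \hline
lower bound from (\ref{eq:average}) and \cite{GS} & $2$ & $2$ & $2$ & $2$\\
lower bound from Theorem~\ref{th:four} & $5/3$ & $4/3$ & $7/6$ & $1$\\
upper bound from Proposition~\ref{prop:johnson} & $4/3$ & $2/3$ & $5/6$ & $1$
\end{tabular}
\end{center}
We have not closed the gap for $0<\omega<1$, and Theorem~\ref{th:fixed} does not cover $z<t$. Our results concern fixed distances, and do not change the bounds from \cite{Tol} on the asymptotic rate $\tau(\delta)$.

\section*{Appendix A: Proof of Theorem~\ref{th:fixed}}
The upper bound is (\ref{eq:J1}). For the lower bound we use the case $g=2$, $\beta=1/2$ of \cite[Cor.~1.17]{DP}, which reads as follows. A related theorem was found independently in \cite{GJKKL}; it limits the number of vertices in a way that does not suit our setting.

\begin{theo}[Delcourt and Postle]\label{th:dp}
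For every integer $r\geq2$ there are $D_0$ and $\alpha>0$ such that the following holds for all $D\geq D_0$. Let ${\cal G}$ be a hypergraph with edges of size at most $r$. Let ${\cal H}$ be a graph whose vertices are the edges of ${\cal G}$, and in which only disjoint edges are adjacent. Suppose that
\begin{enumerate}
\item every vertex of ${\cal G}$ lies in at most $D$ edges, and every two vertices lie together in at most $D^{1/2}$ edges;
\item ${\cal H}$ has maximum degree at most $\alpha D\log D$;
\item for every edge $e$ and every vertex $u\notin e$ of ${\cal G}$, at most $D^{1/2}$ neighbours of $e$ in ${\cal H}$ contain $u$;
\item every two vertices of ${\cal H}$ have at most $D^{1/2}$ common neighbours.
\end{enumerate}
Then ${\cal G}$ has a matching with at least $(1-D^{-\alpha})|E({\cal G})|/D$ edges, no two of which are adjacent in ${\cal H}$.
\end{theo}

Let $w=n-z$, $X=Q^n_w$ and $U=Q^n_{w+t}$. For ${\bf x}\in X$, let $e({\bf x})$ be the set of words in $U$ that extend ${\bf x}$. This set has $r=2^t{z\choose t}\geq2$ elements, and it determines ${\bf x}$. Each ${\bf u}\in U$ lies in exactly $\Delta={w+t\choose t}$ of these sets. We say that two distinct words ${\bf x},{\bf y}\in X$ are
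\begin{itemize}
\item {\em close} if $d_1({\bf x},{\bf y})\leq2t$;
\item {\em in conflict} if they are close and $e({\bf x})\cap e({\bf y})=\emptyset$;
\item {\em twins} if they have a common extension of weight at most $w+t-1$.
\end{itemize}
Twins may violate the fourth condition of Theorem~\ref{th:dp}. They are rare, and we will remove them by random sparsification.

\begin{prop}\label{prop:counts}
There is a constant $K=K(z,t)$ such that the following hold.
\begin{enumerate}
\item[(a)] Each ${\bf x}\in X$ is close to at most $Kn^t$ words, and has at most $Kn^{t-1}$ twins.
\item[(b)] For distinct ${\bf u},{\bf u}'\in U$, at most $Kn^{t-1}$ words ${\bf y}\in X$ satisfy ${\bf u},{\bf u}'\in e({\bf y})$.
\item[(c)] For ${\bf x}\in X$ and ${\bf u}\in U\setminus e({\bf x})$, at most $Kn^{t-1}$ words ${\bf y}$ close to ${\bf x}$ satisfy ${\bf u}\in e({\bf y})$.
\item[(d)] If ${\bf x},{\bf x}'\in X$ are distinct and not twins, at most $Kn^{t-1}$ words are in conflict with both.
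\end{enumerate}
\end{prop}
{\bf Proof.}
We begin with an observation. Let $S$ be a set of positions containing all zeros of ${\bf x}$, and let a subscript $S$ denote restriction to $S$. Let ${\bf y}$ be close to ${\bf x}$. Suppose that, outside $S$, the word ${\bf y}$ has $j$ zeros and $k$ entries opposite to those of ${\bf x}$. Then $\wt({\bf y}_S)=\wt({\bf x}_S)+j$, and (\ref{eq:ext}) gives
\[ 2t\geq d_1({\bf x},{\bf y})=j+2k+d_1({\bf x}_S,{\bf y}_S)\geq2(j+k). \]
Hence $j+k\leq t$, and if $j+k=t$, then ${\bf y}_S$ extends ${\bf x}_S$. The number of words ${\bf y}$ with $j+k\leq s$ is at most $3^{|S|}(2n+1)^s$.

(a) The first claim follows by taking for $S$ the zero positions of ${\bf x}$. A twin of ${\bf x}$ arises by choosing one of the $3^z$ extensions of ${\bf x}$ and replacing at most $t-1$ of its entries by $0$.

(b) As ${\bf u}$ and ${\bf u}'$ have equal weight, there is a position $i$ with $u_i\neq0$ and $u_i\neq u'_i$. The word ${\bf y}$ arises from ${\bf u}$ by replacing $t$ non-zero entries by $0$, and entry $i$ must be one of them.

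(c) We may assume that such a word ${\bf y}$ exists. Then $d_1({\bf x},{\bf u})\leq3t$, so ${\bf x}$ and ${\bf u}$ differ in at most $3t$ positions. Again ${\bf y}$ arises from ${\bf u}$ by replacing $t$ non-zero entries by $0$. If ${\bf x}$ and ${\bf u}$ agreed in all of these $t$ positions, then $d_1({\bf x},{\bf y})=d_1({\bf x},{\bf u})+t>2t$ by (\ref{eq:ext}). So one of the $t$ positions has at most $3t$ possible values.

(d) We may assume that $d_1({\bf x},{\bf x}')\leq4t$. Let $S$ consist of the zero positions of ${\bf x}$ and the positions where ${\bf x}$ and ${\bf x}'$ differ. Then $|S|\leq z+4t$, and $S$ also contains the zeros of ${\bf x}'$. Let ${\bf y}$ be in conflict with both words. It has the same values of $j$ and $k$ with respect to ${\bf x}$ and ${\bf x}'$, and it suffices to show that $j+k\leq t-1$.

Suppose that $j+k=t$. Let ${\bf v}$ agree with ${\bf y}$ on $S$ and with ${\bf x}$ elsewhere. By the observation, ${\bf v}$ is a common extension of ${\bf x}$ and ${\bf x}'$ of weight $w+j$. These words are not twins, so $j=t$ and $k=0$. But then ${\bf v}$ also extends ${\bf y}$. Thus ${\bf v}\in e({\bf x})\cap e({\bf y})$, although ${\bf x}$ and ${\bf y}$ are in conflict. $\;\;\Box$

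\medskip
We now set
\[ p=n^{1/2-t},\qquad D=\lceil p\Delta+n^{1/3}\rceil,\qquad L=8t+1, \]
so that $D\sim p\Delta\sim n^{1/2}/t!$. Let $Y$ contain each word of $X$ independently with probability $p$.

For ${\bf x}\in X$, let ${\cal F}({\bf x})$ consist of the following sets of words: the sets counted in (b), for distinct ${\bf u},{\bf u}'\in e({\bf x})$; those counted in (c), for ${\bf u}\notin e({\bf x})$; and those counted in (d), for ${\bf x}'\neq{\bf x}$ not a twin of ${\bf x}$. The last two kinds are empty unless ${\bf u}$ or ${\bf x}'$ is within distance $4t$ of ${\bf x}$. So ${\cal F}({\bf x})$ has $O(n^{4t})$ non-empty members, each of size at most $Kn^{t-1}$.

We call ${\bf x}\in Y$ {\em bad} if one of the following occurs:
\begin{enumerate}
\item[(i)] ${\bf x}$ has a twin in $Y$;
\item[(ii)] some ${\bf u}\in e({\bf x})$ lies in $e({\bf y})$ for at least $D$ words ${\bf y}\in Y\setminus\{{\bf x}\}$;
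\item[(iii)] ${\bf x}$ is close to more than $2Kn^{1/2}$ words of $Y$;
\item[(iv)] some member of ${\cal F}({\bf x})$ contains at least $L$ words of $Y\setminus\{{\bf x}\}$.
\end{enumerate}
We condition on ${\bf x}\in Y$. By (a), event (i) has probability at most $Kn^{-1/2}$. The counts in (ii) and (iii) are binomial, with means at most $p\Delta$ and $Kn^{1/2}$, and with variances $O(n^{1/2})$. By Chebyshev's inequality, these two events have probabilities $O(n^{-1/6})$ and $O(n^{-1/2})$. By the union bound, event (iv) has probability at most
\[ O(n^{4t})\,(Kn^{t-1}p)^L=O(n^{-1/2}). \]
These estimates are uniform in ${\bf x}$. Hence there is a choice of $Y$ for which the set $Y'$ of words of $Y$ that are not bad has size at least $(1-o(1))p|X|$.

Let ${\cal G}$ have vertex set $U$ and edges $e({\bf x})$ for ${\bf x}\in Y'$. Two edges are adjacent in ${\cal H}$ if the corresponding words are in conflict, so adjacent edges are disjoint. For large $n$ we have $L\leq D^{1/2}$ and $2Kn^{1/2}\leq\alpha D\log D$, and the conditions of Theorem~\ref{th:dp} hold:
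\begin{itemize}
\item condition 1, because (ii) and (iv) fail for all words of $Y'$;
\item condition 2, because (iii) fails;
\item condition 3, because (iv) fails;
\item condition 4, because $Y'$ contains no twins and (iv) fails.
\end{itemize}
We obtain a set $C\subseteq Y'$ whose words have disjoint sets $e({\bf x})$ and are not in conflict. So no two words of $C$ are close, and since distances in $X$ are even, $C$ has minimum distance at least $2t+2$. Finally,
\[ |C|\geq(1-D^{-\alpha})\frac{|Y'|}{D}\geq(1-o(1))\frac{|X|}{\Delta}=(1-o(1))\,\frac{t!}{n^t}\,|Q^n_{n-z}|. \;\;\;\Box \]

\end{document}
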